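# DETERMINISTIC FULLY MERGEABLE QUANTILE SKETCHES OF NEARLY OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mergeable quantile sketches let distributed nodes compute global order statistics from short messages. A recent use is the computation of outlier thresholds in federated robust PCA. For $N$ items from a universe of size $U$ and rank error $\epsilon N$, the deterministic fully mergeable q-digest of 2004 takes $O(\epsilon^{-1}\log U)$ words. A single stream is known to need only $O(\epsilon^{-1})$ words, but the sketch that achieves this is not known to be fully mergeable. We give a deterministic sketch that remains accurate under every sequence of insertions and merges and takes $O(\epsilon^{-1}\log\log\min(U,N))$ words. This reduces the overhead of full mergeability exponentially. If the data originates at $L$ nodes, the size is $O(\epsilon^{-1}(\log\epsilon U+\log\epsilon N+\log L\log\log L))$ bits. The first two terms are necessary even without merging. Thus, with $w$-bit words, the optimal $O(\epsilon^{-1})$ words suffice for any pattern of merges among up to $2^{w/\log w}$ nodes.

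## 1 INTRODUCTION

Robust learning algorithms often discard the largest residuals at each iteration. When the data is federated, no node knows which residuals are globally large. Anonymous (2027) meet this difficulty when federating the row thresholding step of Yi et al. (2016) for robust matrix completion and PCA. They resolve it by merging the randomized KLL sketches of Karnin et al. (2016). The sketch size then enters their communication cost, and a union bound is needed over all rows and iterations.

Their solution raises a general question. How short can a quantile summary be if it must never fail and must tolerate any pattern of aggregation? We answer this up to a doubly logarithmic factor in general, and up to a constant factor unless the number of nodes is nearly exponential in the word length.

### 1.1 Problem Setting and Assumptions

The data is a multiset of $n$ items from $\{1,\dots,U\}$, and we call $n$ its *weight*. Its rank function $F(x)$ is the number of items that are at most $x$. A summary is *$\epsilon$-accurate* if it determines a function $B$ with

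$$B(x)\le F(x)\le B(x)+\epsilon n\quad\text{for all }x. \tag{1}$$

Its size is the number of bits that are stored, or transmitted, between operations.

**Table 1:** *Quantile sketch comparisons, up to constant factors. A word has $w=\log U+\log N$ bits, and $\delta$ is the failure probability for one query.*

| Sketch | Size in words | Deterministic | Merging |
|---|---|---|---|
| Manku et al. (1998) | $\epsilon^{-1}\log^2\epsilon N$ | yes | full |
| Greenwald & Khanna (2001) | $\epsilon^{-1}\log\epsilon N$ | yes | one-way |
| q-digest, Shrivastava et al. (2004) | $\epsilon^{-1}\log U$ | yes | full |
| KLL, Karnin et al. (2016) | $\epsilon^{-1}(\log\log\frac1\delta)^2$ | no | full |
| Gupta et al. (2024) | $\epsilon^{-1}$ | yes | each merge adds error |
| **Layered digest (proposed)** | $\epsilon^{-1}\log\log\min(U,N)$ | yes | full |
| **Layered digest, $L\le2^{w/\log w}$** | $\epsilon^{-1}$ | yes | any pattern on $L$ nodes |

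**Notation.** Logarithms are to base 2. Inside $O(\cdot)$ and $\Omega(\cdot)$, $\log x$ stands for $\log\max(x,2)$.

**Assumption 1 (Shared parameters).** All nodes know $\epsilon\in(0,1)$, $U$, and an upper bound $L$ on the number of nodes.

**Federation.** Each node starts with an empty summary. An *insertion* adds one item to a summary. A *merge* replaces two summaries by one summary of their combined data. The *history* of a summary is the tree of operations that produced it. We place no restriction on the shape of this tree or on the weights being merged. Insertions may follow merges, and items may be chosen after inspecting the summaries.

A sketch is *fully mergeable* if (1) holds for every history with at most $N$ items, whatever the number of nodes. Merges with an empty summary can be ignored, so this is the case $L=N$.

### 1.2 Related Work

Agarwal et al. (2013) formalized mergeability. Among deterministic comparison-based sketches, that of Manku et al. (1998) is fully mergeable. That of Greenwald & Khanna (2001) stores $O(\epsilon^{-1}\log\epsilon N)$ items. Cormode & Veselý (2020) proved that no deterministic comparison-based sketch stores fewer, even for one stream. Our bound is therefore unattainable in that model. Randomized sketches such as KLL avoid this lower bound by allowing failure.

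The q-digest of Shrivastava et al. (2004) uses the binary representation of the items. It is deterministic and fully mergeable, and it keeps $O(\epsilon^{-1}\log U)$ exact counters.

The closest work to ours is Gupta et al. (2024), who compress the q-digest to $O(\epsilon^{-1}(\log\epsilon U+\log\epsilon N))$ bits for one stream. Wang (2025) showed that this is optimal. Gupta et al. also describe a merge that adds a small error each time it is used. This is adequate for shallow merge trees, but they note that it is weaker than full mergeability. See Domes & Veselý (2025; 2026) for recent accounts of which sketches are fully mergeable.

### 1.3 Contributions

We introduce the *layered digest* and prove the last two rows of Table 1. To our knowledge, it is the first deterministic fully mergeable sketch with $o(\epsilon^{-1}\log N)$ words when $U$ and $N$ are polynomially related. It also gives federated row thresholds that never fail.

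Three ideas are taken from Gupta et al. (2024). They are to keep the q-digest as a forest whose shape costs $O(1)$ bits per node, to round its counters, and to collect recent items in smaller sketches over the cells of that forest. Allowing a little extra error each time the weight doubles is also standard (Manku et al., 1998; Greenwald & Khanna, 2004).

**Novelty.** (1) In a stream, each item passes through the smaller sketches once, so they may lose an $\epsilon$ fraction of the weight that they receive. Under merging, an item can pass through them again whenever its summary joins a much heavier one. We make the loss proportional to the *logarithm of the imbalance*. A summary of weight $b$ that joins one of weight $2^hb$ causes an amortized error of order $\epsilon bh/\log L$. This needs about $\log L/(\epsilon h)$ counters with $h$ bits each. The product does not depend on $h$, and one layer for each doubling of $h$ is enough.

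(2) Refining one layer changes the universe of all later layers. Restarting them at every refinement would cause too much rounding error. Instead, a new boundary point is passed to all later layers at once, and a layer restarts only when it becomes full or crowded.

(3) *Analysis.* We separate the error into two parts. The first is proportional to the binary depth of the query point. As in the q-digest, its ratio to the weight does not grow under merging. The second part accumulates, and we bound it by the entropy of the distribution of the items over the history.

## 2 THE LAYERED DIGEST

### 2.1 More Notation and Definitions

Let $k$ be the smallest power of two with $k\ge64/\epsilon$. Let $D\ge2$ be the smallest integer with $k2^D\ge U$, and enlarge $U$ to $k2^D$. Put $J=\lceil\log D\rceil$ and $\Lambda=\lceil\log2L\rceil$.

**Profiles.** A *profile* is a nondecreasing integer-valued function $Z$ on $\{0,\dots,U\}$ with $Z(0)=0$. We write $Z(p,c]=Z(c)-Z(p)$. For a set $P\ni0$, let $\lfloor x\rfloor_P$ be the largest point of $P$ that is at most $x$, and let $Z|_P(x)=Z(\lfloor x\rfloor_P)$. We say that $Z$ is *supported on* $P$ if $Z=Z|_P$.

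**Cells.** The $k$ intervals $(i2^D,(i+1)2^D]$ are the *base cells*. A *cell* is a base cell or an interval with integer endpoints obtained from one by repeated halving. Let $R(v)$ be the set of right endpoints of the cells that contain a cell $v$, including $v$ itself.

The *depth* $d(x)$ is the smallest $i\ge0$ such that $2^{D-i}$ divides $x$. Suppose that $v$ has length at least two and midpoint $q$. Then $d(c)<d(q)$ for all $c\in R(v)$, and $d(x)\ge d(q)$ for all $x$ strictly between the endpoints of $v$.

**Scales.** For a summary of weight $n\ge1$, let $W=W_0$ be the power of two with $W\le n<2W$. For $j\ge0$, define

$$m_j=k2^{J-j},\qquad h_j=10+\Big\lfloor\frac{k\Lambda}{m_j}\Big\rfloor,\qquad W_{j+1}=2^{-h_j}W_j,\qquad\alpha_j=\frac{W_j}{m_j}.$$

We have $\alpha_{j+1}=2^{1-h_j}\alpha_j\le\alpha_j/512$. Also, $h_j\ge9+k\Lambda/m_j$, and $2^{-y}\le1/y$ for $y>0$. Hence

$$\sum_{i>j}\alpha_i\le\frac{\alpha_j}{500},\qquad\alpha_{j+1}\le\frac{W_j}{256k\Lambda}. \tag{2}$$

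**Rounding.** Put $g_j=\alpha_{j+2}$ for $j<J$, and $g_J=0$. Define $\mathrm{Rnd}_j(Z)=g_j\lfloor Z/g_j\rfloor$ if $g_j\ge1$, and $\mathrm{Rnd}_j(Z)=Z$ otherwise. Every nonzero $g_j$ is a power of two. So $\mathrm{Rnd}_j(Z)$ is a profile, it is supported on any set that supports $Z$, and

$$0\le Z-\mathrm{Rnd}_j(Z)\le g_j. \tag{3}$$

**State.** A summary has layers $0,\dots,J$. Layer $j$ has a set of *pivots* $P_j$ and a profile $B_j$ supported on it, where $P_0\supseteq P_1\supseteq\dots\supseteq P_J\supseteq\{0,U\}$. We write $B_{\ge j}=\sum_{i\ge j}B_i$. The estimate used in (1) is $B=B_{\ge0}$.

### 2.2 First layer: reducing the universe

Initially, $P_0$ consists of the endpoints of the base cells. It grows by Algorithm 1, so the intervals between consecutive points of $P_0$ are always cells. We call them *leaf cells*.

> **Algorithm 1** Split$(G,n)$
>
> While some leaf cell $v=(p,p']$ of length at least two, with midpoint $q$, satisfies
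> $$G(p,c]>\frac n{m_0}\Big(d(q)-d(c)-\frac12\Big)\quad\text{for all }c\in R(v), \tag{4}$$
> add $q$ to $P_0$.

We allow an error of $n/m_0$ for each unit of depth. If (4) fails for some $c$, the count at $c$ already determines the counts inside $v$ accurately enough.

### 2.3 Later layers: absorbing light summaries

Each layer $j\ge1$ works in *epochs*. To *start* an epoch, set $B_j=0$ and list $P_{j-1}$ in increasing order. The first point, every eighth point after it, and the last point become the *roots* of layer $j$. The other listed points become *hidden* in layer $j$.

An interval $(r,r']$ between consecutive roots is a *block*. To *open* a block is to unhide its hidden points, of which there are at most seven. At all times,

$$P_j=P_{j-1}\setminus\{\text{points hidden in layer }j\}.$$

In particular, a point that joins $P_{j-1}$ during the epoch also joins $P_j,\dots,P_J$.

To *close* the epoch, add $\mathrm{Rnd}_{j-1}(B_j)$ to $B_{j-1}$ and set $B_j=0$. Layer $j$ is *full* if $B_{\ge j}(U)\ge W_j$. It is *crowded* if at least $m_j$ points have joined $P_{j-1}$ during its current epoch.

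Both operations feed a *batch* $(Z,b)$ to a *receiving* summary. For an insertion, $Z$ is the rank function of the new item and $b=1$. For a merge, the heavier summary receives, with ties broken arbitrarily, and $Z$ and $b$ are the estimate and the weight of the other summary.

> **Algorithm 2** Layered digest: receiving a batch $(Z,b)$ with $b\ge1$
>
> 1. Set $n\leftarrow n+b$.
> 2. **Reset.** If the receiver was empty or $n\ge2W$, set $(Z,b)\leftarrow(B+Z,n)$, recompute the scales from $n$, restore $P_0$ to its initial value, set $B_0=0$, and start epochs in layers $1,\dots,J$, in this order.
> 3. Let the *level* $\ell$ be the largest $j\in\{1,\dots,J\}$ with $b\le W_j$, or $0$ if there is none.
> 4. **Split.** Run Split$(B+Z,n)$.
> 5. **Open.** For $j=1,\dots,\ell$, open each unopened block $(r,r']$ of layer $j$ with $(B_{\ge j}+Z)(r,r']>\alpha_j$.
> 6. **Add.** Set $B_\ell\leftarrow B_\ell+\mathrm{Rnd}_\ell(Z|_{P_\ell})$.
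> 7. **Carry.** If some layer $j\ge1$ is full or crowded, take the smallest such $j$. Close the epochs of layers $J,J-1,\dots,j$, and then start epochs in layers $j,j+1,\dots,J$, in these orders.

### 2.4 Theoretical Guarantees

We begin with the consequence for unrestricted merging, which is the case $L=N$ of the main theorem.

**Corollary 2.1 (Full mergeability).** *For all $\epsilon,U,N$, there is a deterministic fully mergeable $\epsilon$-accurate sketch of size*

$$O\big(\epsilon^{-1}(\log\epsilon U+\log N\cdot\log\log\min(N,\epsilon U))\big)\text{ bits}.$$

*This is $O(\epsilon^{-1}\log\log\min(U,N))$ words. It is $O(\epsilon^{-1})$ words if $\log U\ge\log N\log\log N$.*

**Theorem 2.2 (Layered digest on $L$ nodes).** *Let Assumption 1 hold. After any history of insertions and merges on at most $L$ nodes, the summary produced by Algorithm 2 satisfies (1). If its weight is $n$, its size is*

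$$O\Big(\frac1\epsilon\Big(\underbrace{\log\epsilon U+\log\epsilon n}_{\text{one stream}}+\underbrace{\log L\cdot\log\log\min(L,\epsilon U)}_{\text{merging}}\Big)\Big)\text{ bits}.$$

*Each operation takes time polynomial in $1/\epsilon$, $\log U$, $\log n$ and $\log L$.*

The next result supplies the row thresholds needed by Anonymous (2027). Their analysis asks for a threshold whose order is within 10% of a target $K$; see their equation (70).

**Corollary 2.3 (Federated row thresholds).** *Suppose that a row has between $K$ and $2^w$ entries, each with a $w$-bit magnitude, and that ties are broken by a $w$-bit column index. Let the entries be divided arbitrarily among $L$ nodes joined by any tree. For every integer $\rho\ge1$, a deterministic protocol with $\rho$ rounds of aggregation and broadcast finds a threshold that keeps between $K$ and $1.1K$ of the largest entries. Each link carries $O(L^{1/\rho}(w+\log L\log\log L))$ bits per round.*

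**Comparisons: advantages and limitations.** The first two terms in Theorem 2.2 are necessary even for $L=1$; see Appendix C.2. The theorem is therefore optimal up to a constant whenever $\log L\log\log L=O(\log\epsilon U+\log\epsilon N)$. For larger $L$, it is within a doubly logarithmic factor of optimal, and we do not determine the exact order.

Unlike KLL, the layered digest has no failure probability, so it needs no union bound and tolerates adaptively chosen inputs. Like the q-digest, it needs a known finite universe, such as the floating point numbers of a given format. For full mergeability, it also needs an upper bound on $N$. We have not optimized the constants, and we report no experiments.

## 3 PROOF OUTLINE

### 3.1 Size

Splitting a cell or opening a block requires mass nearby, and nearly all of this mass stays in place for the rest of the epoch (Lemma A.2). It follows that layer $j$ has $O(m_j)$ pivots (Lemma A.3). Its counters cost $O(h_j)$ bits each.

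The constant parts of the $h_j$ contribute $O(m_0)=O(kD)$ bits in total. The other parts contribute $O(k\Lambda)$ bits in each of at most $\min(J,1+\log\Lambda)$ layers. Only the $O(k)$ counters of the last layer need full precision.

### 3.2 Accuracy

We record a *charge* for every rounding and every start of an epoch. If $E$ is the sum of the charges in the history, we prove that

$$0\le F(x)-B(x)\le\frac n{m_0}d(x)+E. \tag{5}$$

This inequality is preserved when two summaries are added, and its depth term is at most $n/k$. The main step is to show that, once a point becomes a pivot, its error grows only by the charges made *after* that moment (Lemma A.5). Without this, the error of the later layers would be paid again at each of the $D$ depths.

Finally, a merge that adds weight $b$ and results in weight $n'$ causes amortized charges of $O(b\log(n'/b)/(k\Lambda))$ (Lemma A.7). The chain rule for entropy bounds the sum of $b\log(n'/b)$ by $n\Lambda$ (Lemma A.8). Thus $E=O(n/k)$.

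## A PROVING THEOREM 2.2

### A.1 Main Lemmas

A *phase* begins at a reset. It lasts until the next reset, until the summary is fed to another one, or until the history ends. The scales are constant during a phase, and we regard the phase as the epoch of layer 0.

Every epoch of layer $j\ge1$ lies within an epoch of layer $j-1$. Hence $P_j$ only grows during an epoch of layer $j$, and $B_j$ remains supported on it.

A summary is *at rest* just after a reset and at the end of each operation. At rest, no layer is full or crowded. Indeed, step 7 restarts all layers from the first offending one onward. For the earlier layers $i$, it neither increases $B_{\ge i}(U)$ nor changes the pivots.

Restriction and rounding only decrease a profile. So $B\le F$ always holds, and every batch has $Z(U)\le b$.

**Lemma A.1 (Loss from hiding).** *At step 6, for all $j\le\ell$ and $x\in P_j$, we have $Z(x)-Z|_{P_\ell}(x)\le\alpha_j/500$.*

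**Lemma A.2 (Persistence of mass).** *Consider an operation of level $\ell\ge j$, and let $G=B_{\ge j}+Z$ just before step 6. Let $p<c$, with $c\in P_j$ at that moment. After step 6, and for the rest of the current epoch of layer $j$,*

$$B_{\ge j}(p,c]\ge G(p,c]-\alpha_j/4.$$

**Lemma A.3 (Number of pivots).** *At rest, $|P_j|\le32m_j$ for all $0\le j\le J$.*

**Lemma A.4 (Encoding).** *A summary at rest can be encoded in $O\big(kD+k\log(2+n/k)+k\Lambda\min(J,1+\log\Lambda)\big)$ bits.*

**Charges.** These are used only in the analysis.

- Layer $j$ incurs a *rounding charge* of $g_j$ whenever a rounded profile is added to $B_j$.
- Layer $j\ge1$ incurs a *starting charge* of $2\alpha_j$ whenever it starts an epoch.

Time refers to the order of the elementary actions in Algorithm 2. Let $C_j[s,t]$ be the sum, between times $s$ and $t$, of the rounding charges of layer $j$ and all charges of the layers after $j$.

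Let $A_j$ be the sum of the profiles $Z$ of the batches of level at least $j$ that have been added in the current epoch of layer $j$. The *loss* in this epoch is $X_j=A_j-B_{\ge j}\ge0$.

**Lemma A.5 (Error at a pivot).** *Fix an epoch of layer $j$ and a time $t$ in it.*

*(a) Let $x\in P_j$ at time $t$, and let $s$ be the first time in the epoch at which $x\in P_j$. From $s$ to $t$, $X_j(x)$ increases by at most $C_j[s,t]$.*

*(b) Let $j\ge1$ and $x\in P_{j-1}$ at time $t$, and let $s$ be the first time in the epoch at which $x\in P_{j-1}$. From $s$ to $t$, $X_j(x)$ increases by at most $C_j[s,t]$, plus $2\alpha_j$ if $s$ is the start of the epoch.*

**Lemma A.6 (Error everywhere).** *After each operation, (5) holds for all $x$, where $E$ is the sum of all charges in the history of the summary.*

**Lemma A.7 (Charges in one phase).** *The charges made in a phase of scale $W$ total at most*

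$$\frac{2W}{k\Lambda}+\frac{24}k\sum b\min\Big(1,\frac{\log(W/b)}\Lambda\Big),$$

*where the sum is over the batches of the phase other than its first.*

**Lemma A.8 (Entropy of a history).** *Consider a history on at most $L$ nodes with final weight $n$. For each merge $u$, let $b_u$ be the lighter weight and $n_u$ the combined weight. Then*

$$\sum_ub_u\le\sum_ub_u\log(n_u/b_u)\le n\Lambda.$$

### A.2 Proof of Theorem 2.2

The size bound follows from Lemma A.4, since $k=O(1/\epsilon)$, $D=O(\log\epsilon U)$ and $\Lambda=O(\log L)$.

For the running time, note that $P_0$ does not change after step 4. By Lemma A.3, all pivot sets thus have $O(kD)$ points throughout an operation. Each test in steps 4 and 5 evaluates the stored profiles at $O(D)$ points. So the time is polynomial, as claimed.

It remains to bound $E$. Follow a summary through the consecutive operations in which it is the receiver. The scales of its phases are distinct powers of two, so they sum to at most twice its last weight. This last weight is either $n$ or the weight $b_u$ in some merge $u$. By Lemma A.8, the scales of all phases in the history sum to at most $2n+2n\Lambda\le4n\Lambda$. Hence the first terms in Lemma A.7 sum to at most $8n/k$.

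A batch that is not the first of its phase is either a single item or the lighter summary in a merge $u$. Single items contribute at most $24n/k$ to the second terms in Lemma A.7. For a merge we have $W\le n_u$, so merges contribute at most $24n/k$ by Lemma A.8. Thus $E\le56n/k$.

Finally, $d(x)\le D\le m_0/k$. Lemma A.6 gives

$$0\le F(x)-B(x)\le57n/k\le\epsilon n.\qquad\square$$

## B PROOFS OF THE LEMMAS USED FOR THEOREM 2.2

### B.1 Proof of Lemma A.1

Put $x_i=\lfloor x\rfloor_{P_i}$. Then $x_j=x$, and $x_i=\lfloor x_{i-1}\rfloor_{P_i}$ because the pivot sets are nested.

Let $j<i\le\ell$, and suppose that $x_i\ne x_{i-1}$. Then $x_{i-1}$ is hidden in a block $(r,r']$ of layer $i$ that step 5 did not open. Hence $Z(r,r']\le\alpha_i$. Since $r\in P_i$, we have $x_i\ge r$, and so $Z(x_{i-1})-Z(x_i)\le\alpha_i$. Sum over $i$ and use (2). $\square$

### B.2 Proof of Lemma A.2

By (2), $\sum_{i\ge j}g_i\le\alpha_j/500$. Just after step 6, we have $B_{\ge j}(p)\le G(p)$. By Lemma A.1 and (3), we also have $B_{\ge j}(c)\ge G(c)-2\alpha_j/500$.

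At a later time, let $i^*\ge j$ be the last layer whose epoch has not been closed since this step. Initially $i^*=J$. Consider

$$Q=\sum_{i=j}^{i^*}B_i(p,c]\le B_{\ge j}(p,c].$$

Adding a profile to a layer cannot decrease $Q$. Layers are closed in decreasing order, so $Q$ can decrease only when layer $i^*$ is closed. By (3), it then decreases by at most $g_{i^*-1}$, and $i^*$ decreases by one. The total decrease is therefore at most $\sum_{i\ge j}g_i\le\alpha_j/500$. The claim follows from $3/500\le1/4$. $\square$

### B.3 Proof of Lemma A.3

*Layer 0.* Consider the cells split in the current phase. Let $v_1,v_2,\dots$ be those that are minimal under inclusion, listed from left to right. Let $p_i$ be the left endpoint of $v_i$, and $q_i$ its midpoint.

If $v_{i+1}$ exists and lies in the same base cell as $v_i$, let $c_i$ be the midpoint of the smallest cell that contains both. Otherwise, let $c_i$ be the right endpoint of the base cell of $v_i$. In both cases $c_i\in R(v_i)$. The intervals $(p_i,c_i]$ are disjoint.

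Assign each split cell to the last $v_i$ that it contains. The cells assigned to $v_i$ are exactly those that contain $v_i$ and have midpoint depth in $(d(c_i),d(q_i)]$. There are $u_i=d(q_i)-d(c_i)\ge1$ of them.

When $v_i$ was split, (4) held for $c_i\in P_0$, with $n/m_0\ge\alpha_0$. By Lemma A.2, we now have

$$B(p_i,c_i]\ge\alpha_0(u_i-\tfrac12)-\alpha_0/4\ge\alpha_0u_i/4.$$

Since $B(U)<2W=2\alpha_0m_0$, it follows that $\sum_iu_i\le8m_0$. Hence $|P_0|\le8m_0+k+1\le32m_0$.

*Layer $j\ge1$.* Assume the bound for layer $j-1$. Once an epoch of layer $j$ has started, $P_{j-1}$ does not change before the summary is next at rest. So $|P_{j-1}|\le32m_{j-1}=64m_j$ at the start, and there are at most $8m_j+2$ roots.

By step 5 and Lemma A.2, each opened block $(r,r']$ has $B_{\ge j}(r,r']\ge3\alpha_j/4$. The layer is not full, so $B_{\ge j}(U)<\alpha_jm_j$. Thus at most $4m_j/3$ blocks have been opened, and they have released at most $10m_j$ hidden points.

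The layer is not crowded, so fewer than $m_j$ other points have joined $P_j$. In total, $|P_j|\le19m_j+2\le32m_j$. $\square$

### B.4 Proof of Lemma A.4

The weight $n$ determines the scales. It takes $O(\log n)=O(k\log(2+n/k))$ bits.

The set $P_0$ is described by $k$ binary trees with $O(m_0)$ nodes in total. One bit per node, in preorder, records whether that cell was split.

For layer $j\ge1$, we label each point of $P_{j-1}$ as a root, hidden, or neither. We also store the number of points that have joined $P_{j-1}$ in the current epoch. These labels suffice, since opening a block with no hidden points has no effect. Over all layers, this information takes $O(\sum_jm_j)=O(kD)$ bits.

It remains to store the profiles. The number of nondecreasing sequences of length $M$ with values in $\{0,\dots,T\}$ is

$$\binom{M+T}M\le\big(e(1+T/M)\big)^M.$$

We use $M=32m_j$. For $j=J$, we may take $T=n$, which gives $O(k\log(2+n/k))$ bits.

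For $j<J$, the values of $B_j$ are multiples of $g_j$ and are less than $2W_j$. Since $2W_j/g_j\le m_j2^{h_j+h_{j+1}}$, the cost is $O(m_j(h_j+h_{j+1}))$ bits. Now

$$m_j(h_j+h_{j+1})\le20m_j+3k\Lambda\cdot\mathbf 1[m_j\le2k\Lambda].$$

At most $\min(J,1+\log\Lambda)$ indices $j<J$ satisfy $m_j\le2k\Lambda$. Summing over $j$ proves the lemma. $\square$

### B.5 Proof of Lemma A.5

We use downward induction on $j$. Part (a) for $j$ uses part (b) for $j+1$ when $j<J$. Part (b) for $j$ uses part (a) for $j$.

*Part (a).* After time $s$, three kinds of events change $X_j(x)$.

1. A batch of level $j$ is added. Since $x\in P_j$, restriction to $P_j$ loses nothing at $x$. The increase is at most the rounding charge $g_j$.
2. Layer $j+1$ is closed. The increase is again at most the rounding charge $g_j$.
3. A batch of level greater than $j$ is added, or a layer after $j+1$ is closed. Then $X_j(x)$ and $X_{j+1}(x)$ change by the same amount.

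For $j=J$, only the first kind occurs. For $j<J$, consider an epoch of layer $j+1$ that meets $[s,t]$. The first time in it at which $x\in P_j$ is either $s$ or its own start. In the latter case, its starting charge is included in $C_j[s,t]$. So part (b) bounds the increase from events of the third kind in this epoch by the charges of the layers after $j$ that fall both in this epoch and in $[s,t]$. Summing over these epochs proves (a).

*Part (b).* If $x$ is not hidden in layer $j$ at time $s$, then $s$ is also the first time at which $x\in P_j$, and (a) applies.

Otherwise, $s$ is the start of the epoch, $X_j=0$ at time $s$, and $x$ is hidden in a block $(r,r']$. Let $t'$ be the time at which this block is opened, or let $t'=t$ if it is still unopened. By (a), the increase from $t'$ to $t$ is at most $C_j[t',t]$. It remains to show that

$$X_j(x)\le C_j[s,t']+2\alpha_j\quad\text{at time }t'. \tag{6}$$

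If no batch of level at least $j$ was added between $s$ and $t'$, then $X_j=0$ at time $t'$. Otherwise, let $\tau$ be the moment just before the last such addition, and let $G=B_{\ge j}+Z$ at that moment. The block was left unopened in that operation, so $G(r,r']\le\alpha_j$.

The root $r'$ has been in $P_j$ since time $s$. By (a), $X_j(r')\le C_j[s,\tau]$ at time $\tau$. Therefore, at time $t'$,

$$A_j(x)\le A_j(r')\le G(r')+C_j[s,\tau]\le G(r)+\alpha_j+C_j[s,\tau].$$

Between $\tau$ and $t'$, the profile $B_{\ge j}$ changes only through this last addition and through closings. Applying Lemma A.1 to $r\in P_j$, and then (3), we obtain at time $t'$

$$B_{\ge j}(x)\ge B_{\ge j}(r)\ge G(r)-\alpha_j/500-C_j[\tau,t'].$$

Subtracting gives (6). $\square$

### B.6 Proof of Lemma A.6

We already know that $B\le F$. We prove the upper bound by induction on the history.

Let $F_Z$ be the true rank function of the data represented by a batch $(Z,b)$, and let $E_Z$ be the sum of the charges in its history. Then

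$$F_Z(x)-Z(x)\le\frac b{m_0}d(x)+E_Z. \tag{7}$$

For a single item, the left side is zero. For a lighter summary, (7) is the induction hypothesis. For the batch formed at a reset, it is the sum of two such inequalities. After a reset, we regard the receiver as holding no data until this batch is added.

Consider the summary at the end of an operation.

*Case 1: $x\in P_0$.* Let $s$ be the first time in the phase at which $x\in P_0$, and let $t$ be the present time. The moment $s$ lies in step 2 or step 4 of some operation, before its batch is added. By induction, (5) holds at $x$ for the data added before $s$, with the charges made before $s$.

Since then, $F(x)-B(x)$ has increased by the sum of $F_Z(x)-Z(x)$ over the added batches, plus the increase in $X_0(x)$. The first part is bounded by (7). The second is at most $C_0[s,t]$ by Lemma A.5(a). No charge is counted twice, so (5) holds.

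*Case 2: $x\notin P_0$.* Then $x$ lies strictly inside a leaf cell $v=(p,p']$, whose midpoint $q$ has $d(q)\le d(x)$. Let $G=B+Z$ just before step 6 of this operation, and let $E'$ be the sum of all charges in the history up to that moment. The cell $v$ was not split, so some $c\in R(v)$ satisfies

$$G(p,c]\le\frac n{m_0}\Big(d(q)-d(c)-\frac12\Big).$$

The induction hypothesis and (7) give $F(c)\le G(c)+nd(c)/m_0+E'$. Since $x\le c$,

$$F(x)\le G(p)+\frac n{m_0}\Big(d(q)-\frac12\Big)+E'.$$

By Lemma A.1 for $p\in P_0$, and by (3), at the end of the operation

$$B(x)\ge B(p)\ge G(p)-\alpha_0/500-(E-E').$$

Subtracting, and using $\alpha_0\le n/m_0$, gives (5). $\square$

### B.7 Proof of Lemma A.7

Let $e_j$ be the number of epochs of layer $j$ in the phase, so that $e_0=1$. Let $V_j$ be the total weight of the batches of level at least $j$.

Let $j\ge1$, and fix an epoch of layer $j-1$. Every epoch of layer $j$ within it, except the last, ends because layer $j$ is full or crowded while layer $j-1$ continues. A full epoch has received batches of level at least $j$ with total weight at least $W_j$. A crowded epoch has seen at least $m_j$ new points join $P_{j-1}$. By Lemma A.3, $|P_{j-1}|\le64m_j$ after each such ending, so there are at most 64 crowded endings. Hence

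$$e_j\le65e_{j-1}+V_j/W_j.$$

Put $S=\sum_{j=1}^Je_j\alpha_j$ and $T=\sum_{j=1}^JV_j/m_j$. Multiply the last inequality by $\alpha_j$ and sum, using $65\alpha_j\le\alpha_{j-1}/2$ for $j\ge2$. This gives $S\le65\alpha_1+S/2+T$, and so

$$S\le130\alpha_1+2T.$$

An epoch of layer $j\ge1$ incurs $2\alpha_j$ when it starts, and $g_{j-1}\le\alpha_j$ if it is closed. These charges total at most $3S$.

The remaining charges come from step 6. A batch of level $J$ incurs none. A batch of level $\ell<J$ has $b>W_{\ell+1}$, so (2) gives $g_\ell=\alpha_{\ell+2}\le b/(256k\Lambda)$. The batches of the phase have total weight less than $2W$. Also, $\alpha_1\le W/(256k\Lambda)$ by (2). Thus all the charges total at most

$$\frac{(390+2)W}{256k\Lambda}+6T\le\frac{2W}{k\Lambda}+6T.$$

It remains to bound $T$. Batches of level 0, which include the first batch, contribute nothing. A batch of level $\ell\ge1$ contributes $b\sum_{j=1}^\ell1/m_j\le2b/m_\ell$. For such a batch, $m_\ell\ge k$ and

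$$\log(W/b)\ge h_{\ell-1}\ge\frac{k\Lambda}{2m_\ell}.$$

So its contribution to $T$ is at most $(4b/k)\min(1,\log(W/b)/\Lambda)$. Every batch after the first has $b<W$, so including those of level 0 only enlarges the stated sum. $\square$

### B.8 Proof of Lemma A.8

The first inequality holds because $n_u\ge2b_u$.

Group the insertions into maximal runs applied to one summary with no merge in between. Each run follows either the creation of an empty summary or a merge, so there are at most $2L-1$ runs. Let $a_i$ be the number of items in run $i$.

Replace each run by one leaf of weight $a_i$, joined to the data that the summary held before the run, if there was any. We obtain a binary tree whose internal nodes include all the merges. To an internal node whose children have weights $a$ and $a'$, assign the value

$$a\log\frac{a+a'}a+a'\log\frac{a+a'}{a'}.$$

These values are nonnegative, and the value at a merge $u$ is at least $b_u\log(n_u/b_u)$. Their sum telescopes along each path from a leaf to the root. It equals $\sum_ia_i\log(n/a_i)$, which is $n$ times the entropy of a distribution on at most $2L$ outcomes. This is at most $n\log2L\le n\Lambda$. $\square$

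## C DETAILS FOR FEDERATED THRESHOLDS AND FOR OPTIMALITY

### C.1 Proof of Corollary 2.3

Encode each entry by its magnitude and column index, so that larger entries receive smaller codes. The codes are distinct and lie in a universe of size $2^{2w}$. Each node nominates its $2K$ smallest codes, or all of its codes if it has fewer. The number $n_0$ of nominees satisfies $K\le n_0\le2LK$. Put $\epsilon=L^{-1/\rho}/20$, and start with the threshold at the end of the universe.

In round $i$, the nodes sketch the $n_{i-1}$ surviving nominees and merge the sketches along the tree. The root finds the smallest $x$ with $B(x)\ge K$. It broadcasts the smaller of $x$ and the previous threshold, and nominees beyond this threshold are dropped. If there is no such $x$, the threshold is unchanged.

If $x$ exists, then (1) and the distinctness of the codes give

$$K\le n_i=F(x)\le F(x-1)+1\le K+\epsilon n_{i-1}.$$

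If it does not, then $K\le n_i=F(U)\le K+\epsilon n_{i-1}$ as well. Therefore

$$K\le n_\rho\le K\Big(1+\sum_{i=1}^{\rho-1}20^{-i}+2\cdot20^{-\rho}\Big)\le1.1K.$$

Since $n_\rho<2K$, every node that withheld some codes has lost at least one nominee. Its withheld codes therefore lie beyond the threshold. So the threshold keeps exactly $n_\rho$ entries of the whole row. The message size follows from Theorem 2.2. $\square$

### C.2 Known lower bounds

We recall why the first two terms in Theorem 2.2 are necessary for a single stream. Let $\epsilon\le1/12$, put $s=\lfloor1/(6\epsilon)\rfloor$, and let $U$ and $N$ be at least a large constant times $1/\epsilon$.

Take $s$ disjoint intervals of length $\lfloor U/s\rfloor$, and choose one item from each. Since $\epsilon s<1/2$, an $\epsilon$-accurate summary determines these items. It must therefore distinguish $\lfloor U/s\rfloor^s$ inputs, which takes $\Omega(\epsilon^{-1}\log\epsilon U)$ bits. This bound appears in Gupta et al. (2024, Section 7).

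Wang (2025) proved that a deterministic streaming algorithm needs $\Omega(s\log(N/s))$ bits to estimate the frequency of each of $s$ symbols, in a stream of length $N$, to within $N/(3(s-1))$. Differences of the rank estimates in (1) have this accuracy. So $\Omega(\epsilon^{-1}\log\epsilon N)$ bits are also necessary.
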